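# DUAL ALGORITHM FOR $L_1$ AND PIECEWISE POLYNOMIAL ISOTONIC OPTIMIZATION WITH ARBITRARY REAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be a finite partially ordered set, presented by an acyclic network with $n$ nodes and a set $\mathcal L$ of $m$ arcs, for instance the covering pairs. A function $g$ on $X$ is *isotonic* if $g(x)\le g(y)$ for all $(x,y)\in\mathcal L$. Given convex losses $\phi_x$ on the real line, we consider

$$(\mathrm P):\quad \text{minimize }\sum_{x\in X}\phi_x(g(x))\ \text{ over isotonic } g .$$

The choice $\phi_x(\lambda)=\omega(x)|f(x)-\lambda|^p$ gives the weighted $L_p$ problem.

For $p=1$, Chung [1] gave an algorithm that solves (P) together with its dual. He proved it finite when $f$ and $\omega$ are commensurable. Later algorithms accept arbitrary real data. The $L_1$ problem is solved in $O(nm+n^2\log n)$ operations in [2]. Parametric flows give $O(nm\log n)$ for $L_1$ and $L_2$ [4], [5]. Partitioning [3] reduces the $L_1$ problem to $O(\log n)$ rounds of maximum closure problems. A closure can be found in $O(nm)$ operations [6], or in $n^{\mu_0+o(1)}$, where $\mu_0$ is the exponent of matrix multiplication [7]. The faster flow methods of [8]–[11] have running times that depend on the magnitude of the data or on the accuracy required. We know of no earlier bound for general sparse orders that is subquadratic and independent of the data, even for $p=1$.

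**THEOREM.** *Fix $\varepsilon>0$ and an integer $p\ge1$. Suppose each $\phi_x$ is convex, attains its minimum, and is piecewise polynomial of degree at most $p$ with real coefficients. Let $q$ be the total number of pieces. Then a deterministic algorithm finds exact optimal solutions of* (P) *and of its dual in $O((n+m+q)^{1+\varepsilon})$ operations. The operations are real arithmetic, comparisons and, only when $p\ge3$, extraction of real roots of polynomials of degree less than $p$.*

In particular the weighted $L_1$, $L_2$ and Huber problems take $O((n+m)^{1+\varepsilon})$ arithmetic operations and comparisons, with no commensurability condition. With root extraction the same holds for $L_p$, for every fixed integer $p$. We count operations at unit cost and do not analyze bit lengths. The constants depend on $\varepsilon$ and $p$, and no claim of practicality is made.

Several ingredients are borrowed. Splitting at a threshold is as in [3], [5], and the contraction of arcs with large flow is as in [6], [7]. The cycle data structure, and the use of a logarithmic barrier to discover arcs to contract, come from [12]. Proposition 1 uses the relaxed greedy step [15], a composition of crude solvers in the manner of [16], and a high power barrier as in [14]. Trimming is modelled on [17]. What we add is a way to pass from one scale of the data to the next while paying only for the nodes involved, and a search for a balanced threshold that runs at the same time.

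## 2. Dual problem

Write $\operatorname{div}F(x)$ for the flow leaving $x$ minus the flow entering it, and put $\phi_x^\flat(s)=\inf_\lambda(\phi_x(\lambda)+s\lambda)$. The dual problem is

$$(\mathrm D):\quad\text{maximize }\sum_x\phi_x^\flat(h(x))\ \text{ subject to } F\ge0,\ h=\operatorname{div}F .$$

For the $L_1$ loss, $\phi_x^\flat(s)$ is $sf(x)$ if $|s|\le\omega(x)$ and $-\infty$ otherwise, so (D) is the dual in [1]. The optimality conditions are the following.

Condition A: $-h(x)$ is a subgradient of $\phi_x$ at $g(x)$, for every $x$.

Condition B: $F$ vanishes on every arc $(x,y)$ with $g(x)<g(y)$.

**LEMMA.** *For feasible $g$ and $(h,F)$ we have $\sum\phi_x^\flat(h(x))\le\sum\phi_x(g(x))$, with equality exactly when Conditions A and B hold.*

*Proof.* We have $\phi_x^\flat(h(x))\le\phi_x(g(x))+h(x)g(x)$, with equality exactly under A. Also $\sum h(x)g(x)=\sum F(x,y)[g(x)-g(y)]\le0$, with equality exactly under B. ∎

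**DUALITY THEOREM.** *For losses as in the Theorem, feasible $g$ and $(h,F)$ are both optimal if and only if Conditions A and B hold.*

This statement is classical. Sufficiency follows from the Lemma, and necessity will follow from the algorithm.

The algorithm rests on two auxiliary problems on an acyclic network with node set $V$, $|V|=N$. We may assume that every node meets at most three arcs: replace each node by two binary trees whose new nodes have zero loss. A subset of $Z\subseteq V$ is an *upper part* of $Z$ if no arc leads from it to the rest of $Z$. It is a *lower part* if no arc leads from the rest of $Z$ to it. Upper and lower parts of $V$ are called upper and lower *sets*. Functions on nodes are extended to sets by summation.

**(F):** Given $b$ with $b(V)=0$ and $b(S)\le0$ for all upper sets $S$, find $F\ge0$ with $\operatorname{div}F=b$. Such a flow exists by the max-flow min-cut theorem.

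**(Q):** Each node has a *force* $b_\lambda(v)$, a polynomial in $\lambda$ of degree less than $p$ that is nonincreasing on $[\alpha,\beta]$. Find an isotonic $g:V\to[\alpha,\beta]$ such that, on each level set $\{g=c\}$,

- $b_c\le0$ on upper parts, if $c<\beta$;
- $b_c\ge0$ on lower parts, if $c>\alpha$.

A *split at $\theta$* is a partition $(L,M,R)$ of $V$, with $L$ a lower set and $R$ an upper set, such that $b_\theta\le0$ on upper parts of $L$ and of $M$, and $b_\theta\ge0$ on lower parts of $R$ and of $M$. Given a split, solutions of (Q) for $L$ on $[\alpha,\theta]$ and for $R$ on $[\theta,\beta]$, together with $g=\theta$ on $M$, solve (Q).

## 3. Network flows

Fix a small constant $\delta>0$, and put $K=\lceil N^\delta\rceil$ and $\eta=K^{-6}$. We assume $N$ large, since bounded instances can be solved by enumeration. A computation *costs* $k$ if it takes $O(kK^{c_0})$ operations, amortized, where $c_0$ is an absolute constant. We use three known deterministic tools. In them $\gamma=N^{o(1)}$, and we take $\gamma\ge\log^3N$.

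**(T1)** [12, Section 3]; see also [13]. Let a graph with $O(N)$ edges, polynomially bounded lengths and polynomially bounded gradients undergo edge insertions and deletions. A *finder* maintains a closed walk whose ratio of gradient to length is at most $1/\gamma$ times the least such ratio of a circulation (which is nonpositive). The walk consists of at most $\gamma$ edges and paths of a dynamic forest that holds at most $\gamma$ copies of each edge. The amortized update time, including changes of the forest, is $\gamma$.

**(T2)** Dynamic trees [9, Lemma 3.3] on this forest let us send flow along the walk and read the flow in an edge. They also *report* an edge before the absolute flow sent through it since its last refresh, times its length, exceeds $\eta$. Each operation costs 1, and movement of total length $a$ causes $O(\gamma a/\eta)$ reports. By logging and replaying the changes of the forest, we can later add a linear combination of the walks found since a given moment to another stored flow. This costs as much as was spent since that moment.

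**(T3)** [10] Maximum flows, and hence maximum closures, with polynomially bounded integer data can be found in almost linear time.

*Descent.* Let $G=\sum G_e$ be a separable convex function of a flow, and let $\ell_e$ be lengths depending on the flow. Suppose that changing the flow in $e$ by at most $4\eta/\ell_e$ changes $\ell_e$ by a factor $1\pm O(1/K)$ and changes $G_e'$ by $O(\ell_e/K)$. Fix a tolerance $\zeta=N^{-o(1)}$. Give the finder rounded values of $G_e'$ and $\ell_e$, refreshed at each report. While its walk has ratio at most $-8\zeta$, send flow of total length $\eta$ around the walk. Each step costs 1, has true length at most $2\eta$, and lowers $G$ by at least $6\zeta\eta$. At the end,

$$\langle\nabla G,\Delta\rangle\ge-9\gamma\zeta\sum_e\ell_e|\Delta_e|\quad\text{for every circulation }\Delta. \tag{1}$$

The first proposition routes a supply on $k$ nodes at a cost depending only on $k$. Consider a network with a root $o$ and polynomially bounded weights $w_e$, whose edges are either *arcs* or *free edges*. Assume that a finder with these lengths and zero gradients is at hand. For a supply $Y$, balanced at $o$, let $\|Y\|_*$ be the least value of $\sum w_e|D_e|$ over flows $D$ that route $Y$ and are nonnegative on arcs. Let $\Phi$ be the even function with $\Phi(0)=0$ and $\Phi'(u)=\min(Ku,1)$ for $u\ge0$.

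**PROPOSITION 1.** *There is $\Gamma=N^{o(1)}$ with the following property. Let $Y$ be supported on $k$ nodes, with $\|Y\|_1\le N^8$. At cost $k$ we can either fail, which happens only if $\|Y\|_*>k$, or find a flow $D$ that routes $Y$ up to an $\ell_1$ error $1/N$ and for which $u_e=w_eD_e$ satisfies*

$$u_e\ge-\tfrac12\ \text{on arcs},\qquad \|u\|_1\le\Gamma k,\qquad \sum_{\rm arcs}\Phi(u_e)\le\min(\|Y\|_*,k)+k/\gamma^3 .$$

*Proof.* We prove this with a parameter $B\ge k$, $B=O(k)$, in place of $k$, and with a constant $-c'$ in place of $-\frac12$. That suffices: apply it to $2c'Y$ with $B=2c'k$, and divide the result by $2c'$.

Start by sending the supplies to $o$ on $k$ temporary *debt arcs*. Each stage will divide the total debt by $K/3$, so after $O(1/\delta)$ stages it is at most $1/N$. At the start of a stage, orient the debt arcs along their flows, and give them a common weight such that their values $u_e$ sum to $B$. Let $a$ be the current vector $u$. We maintain $a\ge-c$ on arcs and $\|a\|_1\le A_0$. Initially $c=1$ and $A_0=B$, and these are multiplied by $3$ and $4\gamma^5$ in each stage.

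With $\pi=\lceil3\log_2N\rceil$, put

$$\rho_e=\frac{a_e^+}{3K^2},\qquad\sigma_e=\frac{(3\rho_e-c-u_e)^+}{c+\rho_e},\qquad\psi_e=\sigma_e^{\pi}.$$

Let $G_e=\Phi+\psi_e$ on ordinary arcs and $G_e=K\Phi+\psi_e$ on debt arcs. On free edges let $G_e=\psi_e=0$. In the variables $u$, use the lengths $\ell_e=1+|\psi_e'|/K^3$. Then $G_e''\le K^4\ell_e$, so descent applies. Take $\zeta=B/(\gamma^5A_0)$.

Let $\Delta=u-a$, and let $A$ be a counter that starts at 0 and grows by $2\eta$ with each descent step. The stage consists of $K^8$ rounds. In each we run the descent and then *shrink*, multiplying $\Delta$ and $A$ by $1-K^{-7}$. A shrink changes one stored scalar and refreshes the edges reported so far. Always $\|\Delta\|_1\le A$.

Put $\Pi=G(u)+\zeta A$. Descent steps lower $\Pi$ by at least $4\zeta\eta$, and by convexity shrinking preserves $\Pi\le G(a)\le KA_0$. So the stage costs $B$, and $\sigma_e\le2$ throughout. It follows that

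$$u_e\ge\rho_e-3c,\qquad\text{and}\qquad|\Delta_e|=O(K^2)(c+\rho_e)\ \text{ whenever }\sigma_e>0. \tag{2}$$

Suppose $\|Y\|_*\le B$, attained by $u^*$, and put $u^\circ=K^{-2}a+(1-K^{-2})u^*$. Then $u_e^\circ\ge3\rho_e-c$ on arcs, so $G(u^\circ)\le\|Y\|_*+2A_0/K$. Let

$$\Xi=\sum|\psi_e'|(u_e^\circ-u_e)\ge\pi\sum\psi_e .$$

If $\sigma_e\le1$ then $\ell_e\le2$. If $\sigma_e\ge1$ then $|u^\circ_e-a_e|=O(K^2)(u_e^\circ-u_e)$ by (2). Hence $\sum\ell_e|u_e^\circ-a_e|\le4A_0+\Xi$. Convexity gives

$$\langle\nabla G,u-u^\circ\rangle\ge G(u)-G(u^\circ)+\Xi-\sum\psi_e .$$

Adding (1) for the circulation $u^\circ-a$, we get at the end of a descent

$$\langle\nabla G,\Delta\rangle\ge G(u)-\Pi^\circ,\qquad\text{where }\Pi^\circ=\|Y\|_*+O(B/\gamma^4).$$

Next we bound the second order term of a shrink. Along it $\sigma_e$ does not increase. Where $\Phi''\ne0$ we have $|u_e|\le1/K$, so (2) gives $\rho_e=O(1)$ and $|\Delta_e|=O(K^2)$. For $\psi_e''$ use (2) again, separately for $\sigma_e\le1$ and $\sigma_e\ge1$. We obtain $\Delta_e^2G_e''\le K^5(|\Delta_e|+\psi_e)$, and these terms sum to at most $K^6\Pi$. So a shrink lowers $\Pi$ by at least $K^{-7}(\Pi-\Pi^\circ-\Pi/K)$. After $K^8$ rounds, $\Pi\le\|Y\|_*+O(B/\gamma^4)$.

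At the end of the stage we evaluate $\Pi$ to within $B/K$ by reading the reported edges. The other edges have $|u_e|=O(\eta)$ and contribute only $O(K\eta)\|u\|_1$. We fail if the estimate exceeds $B+B/(2\gamma^3)$. Otherwise $\Pi\le\min(\|Y\|_*,B)+B/\gamma^3$. Then $u\ge-3c$ on arcs, $\|u\|_1\le A_0+2B/\zeta$, and the debt arcs have $\sum|u_e|\le3B/K$. This completes the stage. Its flow is added to $D$ by (T2). ∎

We now build the *store*. It holds the subnetwork induced by a set $M$. Arcs are *live* until the store declares them *free*. The components of the free arcs are the *groups*, and each group $Z$ has a supply $Y(Z)$. In the rest of this section, parts of $M$ are unions of groups. Put

$$E(Y)=\max_{S\text{ upper part}}Y(S)-\min_{T\text{ lower part}}Y(T).$$

By the max-flow min-cut theorem, this is the least total amount that must be exchanged with a root in order to route $Y$, when free arcs may be used in both directions. So $E$ is subadditive, and $E(Y)\le\|Y\|_1$.

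Let $\Lambda=100\lceil\log_2N\rceil$. The store has three operations, each with a *charge*.

*Change.* Insert a node set $Q$, given with a flow $F\ge0$ on its inner arcs, and add a vector $Y'$ with $k$ nonzero entries to the supplies. The charge is $1+|Q|+k+\|Y'-\operatorname{div}F\|_1$.

*Add.* Add a vector $Y'$ with $k$ nonzero entries and $\|Y'\|_1\le N^8$ to the supplies. The charge is $1+k+E(Y')$.

*Trim up.* Either certify that $Y(S)\le(\Lambda+1)|S|$ for all upper parts $S$, or remove a nonempty upper part $R'$ all of whose lower parts $Q$ have $Y(Q)\ge2|Q|$. The charge is 1 plus the number of nodes removed. *Trim down* is the mirror image.

**PROPOSITION 2.** *Suppose each operation starts with $E(Y)\le N^2$ and has charge at most $N^2$. Then the total cost is $N$ plus the total charge. After each operation $\|Y\|_1\le N^7$, and the live arcs form an acyclic network on the groups. When an arc is freed, every upper part $S$ that it enters satisfies*

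$$Y(S)\le-N^5/2,\qquad Y(M\setminus S)\ge N^5/2. \tag{3}$$

*During an Add, the supply in* (3) *is the old one plus a fraction of $Y'$.*

*Proof.* We keep a flow $z_e>0$ on each live arc, and a flow $y_v$ of either sign from each node to a root $o$. They satisfy $Y(Z)=y(Z)+\operatorname{div}z(Z)$ for every group. Let $H$ be even, with $H(0)=0$ and $H'(y)=\min(y,\Lambda)$ for $y\ge0$. Put

$$\Psi=\sum_{e\text{ live}}\log(z_e/N^7)-\sum_vH(y_v).$$

*Centering.* After every modification we run descent on $-\Psi$. The lengths are $1/z_e$ on live arcs, 1 on root edges and $N^{-12}$ on free arcs. The tolerance is $\zeta=\kappa/(10\gamma)$, where $\kappa=1/(\gamma^3\Gamma)$. An arc found with $z_e\ge N^5$ is freed at once. An arc found with $z_e<1/N$ has its flow doubled, with $y$ adjusted at its ends. Both moves raise $\Psi$. They keep the lengths polynomially bounded, and $\Psi\le0$.

A centering that raises $\Psi$ by $J$ costs $1+J$, and it moves $(\log z,y)$ by $O(J/\zeta)$ in $\ell_1$. By (1) and linear programming duality there are then potentials $x$, with $x_o=0$, such that

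$$|z_e(x_{v'}-x_v)-1|\le\kappa\ \text{ for live }e=(v,v'),\qquad|x_v-H'(y_v)|\le\kappa. \tag{4}$$

We may take $x$ constant on groups, because free arcs are so short. Acyclicity follows from (4).

Since $\langle x,y\rangle=\langle x,Y\rangle+\sum z_e(x_{v'}-x_v)\le(\Lambda+1)E(Y)+2N$, each operation starts with $\Psi\ge-O(\Lambda^2N^2)$. We show that its net loss of $\Psi$ is at no time more than $O(\Lambda^2)$ times its charge, and that its cost is bounded by its charge and its net gain. The cost bound then follows from $\Psi\le0$. Moreover $\|y\|_1\le N^3$ at all times, which gives (3) and the bound on $\|Y\|_1$.

*Change.* Put $z=1+F$ on the new arcs, with $F=0$ outside $Q$, and absorb the discrepancy in $y$. The loss is $O(\Lambda)$ times the charge.

*Trim up.* Let $W_\tau$ be the set of nodes whose last refreshed value of $y$ is at least $\tau$. If $W_\Lambda=\emptyset$, then $Y(S)\le y(S)\le(\Lambda+1)|S|$, and we certify. Otherwise some integer $\tau\in[\Lambda/2,\Lambda-3]$ has $|W_\tau|\le2|W_{\tau+3}|$.

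For $\tau'\in[\tau+1,\tau+2]$, the set $S=\{x>\tau'\}$ is an upper part with $W_{\tau+3}\subseteq S\subseteq W_\tau$. By (4), the flow entering $S$ averages at most $4|W_\tau|$ over $\tau'$. So for some $\tau'$ we have $Y(S)\ge(\tau-8)|S|$, and thus $Y(S)-3|S|\ge|W_\tau|$.

Use (T3), at cost $|W_\tau|$, to find an upper part $R'\subseteq W_\tau$ of $M$ that maximizes $\sum_{Z\subseteq R'}(\lfloor Y(Z)\rfloor-2|Z|)$. Its lower parts are as required, and $Y(R')\ge|W_\tau|$. Remove $R'$, and add the flow on each entering arc to $y$ at its tail. These flows total $y(R')-Y(R')$, and $H(y)\ge\Lambda y-\Lambda^2/2$. So $\Psi$ rises by at least $\Lambda Y(R')-\Lambda^2|R'|/2$, which pays for the cost.

*Add.* We apply Proposition 1 with a second finder. Live arcs have weight $1/z_e$, and free arcs are free edges of weight $N^{-12}$. Each node is joined to $o$ by two opposite arcs of weight $8\Lambda$. Write $E'=E(Y')+1$. Applying (4) to an acyclic routing that attains $E(Y')$ gives

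$$-\langle x,Y'\rangle\ge(1-\kappa)\|Y'\|_*-O(\Lambda E'). \tag{5}$$

An iteration starts with $\tau$ equal to the fraction of $Y'$ not yet added, and halves $\tau$ until $\tau Y'$ is routed successfully. This takes $O(\log N)$ trials. It then adds the flow $D$ to $(z,y)$, absorbs the error in $y$, and centers. Let $\Psi_0,\Psi_1,\Psi_2$ be the values before $D$ is added, after it is added, and after centering.

We have $u-\log(1+u)\le\Phi(u)$ for $u\ge-\frac12$. A net flow $d$ to the root changes $H$ by its linear term plus at most $\min(d^2/2,2\Lambda|d|)$, and this is at most the sum of $\Phi$ over the two root arcs. So by (4), (5) and Proposition 1,

$$\Psi_1-\Psi_0\ge(1-\kappa)\tau\|Y'\|_*-\min(\tau\|Y'\|_*,k)-O(\epsilon_\tau)\ge-O(\epsilon_\tau),$$

where $\epsilon_\tau=k/\gamma^3+\Lambda\tau E'$.

Call the iteration *slow* if the next one is not the last and uses a fraction less than $2\tau$. Then a trial of less than $4\tau$ has failed, so $\tau\|Y'\|_*>k/4$ for the new weights. Let $x$ now be the new potentials, and let $z^0,z^2$ be the old and new flows. From $-\log\xi\ge1-\xi$ and (4),

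$$\log(z^2_e/z^0_e)\ge(x_{v'}-x_v)(z_e^2-z_e^0)-\kappa|\log(z_e^2/z_e^0)| .$$

Sum this over the arcs still live, use the convexity of $H$, and apply (5) with the new weights. The total movement is $O(\Gamma k+(\Psi_2-\Psi_1)/\zeta)$, so

$$\Psi_2-\Psi_0\ge k/8-O(\epsilon_\tau)-O(\gamma)(\Psi_2-\Psi_1).$$

Since $\Psi_2-\Psi_1\le\Psi_2-\Psi_0+O(\epsilon_\tau)$, a slow iteration gains $\Omega(k/\gamma)-O(\epsilon_\tau)$.

Except in the last iteration, $\tau\ge N^{-10}$. So among any $O(\log N)$ consecutive iterations one is slow, or the Add ends. The fractions $\tau$ sum to 1. Hence the loss never exceeds $O(k+\Lambda E')$, and the gain pays for all but $O(\log N)$ of the iterations. ∎

## 4. Dual algorithm

We now solve (Q). Every definition and statement has a mirror image, obtained by reversing arcs and signs, which we use without comment. Put $C=\Lambda+2$.

An upper set is *firm at $(t,\theta)$*, where $t>0$, if $tb_\theta(Q)\ge|Q|$ for each of its lower parts $Q$. A lower set is firm if $tb_\theta(Q)\le-|Q|$ for each of its upper parts. Unions of firm upper sets are firm, so there is a largest one, $R(t,\theta)$. It grows with $t$ and shrinks as $\theta$ grows. Its mirror image is $L(t,\theta)$. For the same $\theta$, a firm upper set and a firm lower set are disjoint, because their intersection is a lower part of one and an upper part of the other.

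A *state* consists of $t$, $\theta$ and a partition $(L,M,R)$, where the lower set $L$ and the upper set $R$ are firm and $M$ is held in the store. Put $\mu=tb_\theta(M)$. The state is *settled* if

$$tb_\theta(S)\le C|S|,\qquad tb_\theta(T)\ge-C|T| \tag{6}$$

for all upper parts $S$ and lower parts $T$ of $M$, whether or not they are unions of groups.

A *frame* $\mathcal F_0=(\alpha_0,\beta_0,L_0,R_0)$ consists of a window $[\alpha_0,\beta_0]\ni\theta$ and of *frozen* sets $L_0\subseteq L$ and $R_0\subseteq R$, firm at $(t,\alpha_0)$ and $(t,\beta_0)$ respectively. Put

$$l=|L\setminus L_0|+\mu^-,\qquad r=|R\setminus R_0|+\mu^+ .$$

The state is *balanced* for the frame if $l=r$, or $\theta=\beta_0$ and $r>l$, or $\theta=\alpha_0$ and $l>r$. When $l=r$, this common value is an integer.

REMARK 1. In a settled state,

$$R(t/2C,\theta)\subseteq R,\qquad\text{and}\qquad|R(2Nt,\theta)\setminus R_0|\ge r/2C\ \text{ if } r\ge1. \tag{7}$$

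Indeed, $S=R(t/2C,\theta)\setminus R$ is an upper part of $M$ with $tb_\theta(S)\ge2C|S|$, so it is empty. For the second claim, let $S$ maximize $2Ntb_\theta(S)-|S|$ over upper parts of $M$. Then $R\cup S$ is firm at $(2Nt,\theta)$, and $C|S|\ge tb_\theta(S)\ge\mu-\frac12$. Treat the cases $\mu\ge1$ and $\mu<1$ separately.

REMARK 2. The supplies in the store only approximate $tb_\theta$. The *error* of a group is $|tb_\theta(Z)-Y(Z)|$. We can find, at cost 1, a group whose error is at least $c_p$ times the largest, for a constant $c_p\in(0,1]$.

To see this, let $P(\lambda)=b_\lambda(Z)-Y(Z)/t$, and expand $P(\lambda)=\sum a_i(\lambda-\lambda_0)^i$ about a minimizer $\lambda_0$ of $|P|$ on $[\alpha,\beta]$. Since $|P|$ is monotone between $\lambda_0$ and $\theta$, equivalence of norms on polynomials shows that $|P(\theta)|$ is within a constant factor of $\max_i|a_i||\theta-\lambda_0|^i$. For each $i\ge1$, maximizing $|a_i|^{1/i}|\theta-\lambda_0|$ over the groups is a query to a dynamic upper envelope of lines [18]. For $i=0$ a heap suffices. We change $t$ only while all supplies are set to 0 in this structure.

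To *reset* is to put $Y(Z)=tb_\theta(Z)$ for the group found, repeatedly, as long as its error is at least $c_p$. Afterwards all errors are below 1. So after subsequent merges the error of $Z$ is at most $|Z|$.

The algorithm uses three procedures.

**Double.**

1) Set all supplies to 0 in the structure of Remark 2, and let $Z$ be the group found. If $b_\theta(Z)=0$, *stop* with $(L,M,R)$. Otherwise raise $t$ to $c_p/(2\max(|b_\theta(Z)|,|b_\theta(M)|))$ if that is larger.

2) Double $t$, reset, and Add the net change of the supplies. Trim up and down until both certify. Removed nodes go to $R$ and $L$ respectively.

**Shift$(\mathcal F_0)$.**

1) Solve (Q) recursively on $R\setminus R_0$, with forces $tb_\lambda-1$ and interval $[\theta,\beta_0]$. Call the resulting values *labels*, and add the nodes labelled $\beta_0$ to $R_0$. Do the mirror image on $L\setminus L_0$.

2) Suppose $r>l$; the other case is the mirror image. Repeat the following *step* while $r>l$ and $\theta<\beta_0$. Raise $\theta$, moving to $M$ the level sets whose labels are passed, until $r-l$ has dropped by $\min(1,r-l)$ or $\theta=\beta_0$. On each moved level set, with label $c$, solve (F) for $tb_c-1$. Give the moved nodes the supplies $tb_\theta$, reset, and pass all this to the store in one Change. Trim down until it certifies.

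**Search$(j,\mathcal F_0)$.** Let $\mathcal F_1=(\alpha_1,\beta_1,L_1,R_1)$ be a copy of $\mathcal F_0$. The numbers $l,r$ refer to $\mathcal F_0$. To *Test* is to put $\alpha_1=\theta$ if $r\ge K^j$, to put $\beta_1=\theta$ if $l\ge K^j$, and then to return if

$$\alpha_1=\beta_1,\quad\text{or}\quad|L_1\setminus L_0|\ge K^j,\quad\text{or}\quad|R_1\setminus R_0|\ge K^j .$$

Repeat the following *round*.

1) Test. Double once, and then again until $\max(l,r)\ge K^j$. Test.

2) Shift$(\mathcal F_1)$. Test. Search$(j-1,\mathcal F_1)$. Test. Shift$(\mathcal F_1)$.

**Dual Algorithm**

Assume $\varepsilon\le1$ and $\alpha<\beta$. Let $s=K^d$ be the largest power of $K$ not exceeding $N^{1-\varepsilon/2}$. The *initial state at $\theta$* has $M=V$, zero supplies, and $t$ so small that $\sum_v|tb_\theta(v)|\le1$.

Step 1: From the initial state at $\alpha$, with $\mathcal F_0=(\alpha,\beta,\emptyset,\emptyset)$, perform Shift$(\mathcal F_0)$ and Search$(d,\mathcal F_0)$. If a Double stops, go to Step 3.

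Step 2: Take the point $\theta^*$ of Proposition 5 below. From the initial state at $\theta^*$, Double until it stops.

Step 3: Solve (Q) recursively for $L$ on $[\alpha,\theta]$ and for $R$ on $[\theta,\beta]$, and put $g=\theta$ on $M$.

Call an arc *rigid* if, for every $\lambda\in[\alpha,\beta]$, it enters no upper set whose value $b_\lambda$ is within $N^4/t$ of the maximum over upper sets. Rigidity persists as $t$ grows.

**PROPOSITION 3.** *Free arcs are rigid. Double and Shift lead from settled states to settled states, and Double stops only with a split. Shift ends in a state that is balanced for its enlarged frame, with $R(t/2C,\beta_0)\subseteq R_0$. If either procedure starts with $l+r=\sigma$, it ends with*

$$\max(l,r)\le3\sigma+4+2C\min(l,r). \tag{8}$$

*Here $l,r$ may refer to any fixed frame whose frozen sets lie in those that the procedure uses.*

*Proof.* We use induction over the operations of the store, and first examine the situation before trimming. Doubling $t$ in a settled state gives (6) with $2C$.

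In a Shift to the right, a level set with label $c<\beta_0$ has $tb_c-1\le0$ on upper parts and $tb_c-1\ge0$ on lower parts. For the lowest possible label, the second inequality holds because $R$ is firm. Hence (F) is solvable on this set, and $r-l$ varies continuously as the label is passed. The rest of $R$ and the enlarged $R_0$ are firm. In one step, the forces $tb$ of $M$ and of the moved nodes drop by at most 1 in total. So the first half of (6) is preserved, and the second half holds up to an additive 1.

Trimming removes only upper parts of positive supply and lower parts of negative supply. Thus $E(Y)=O(CN)$ throughout, and Proposition 2 applies.

Suppose an arc $e$ is freed. The supplies are then within $N$, in $\ell_1$, of $t_1b_\theta$ for some $t_1\le t$. Let $S$ be an upper set entered by $e$ that is within $N^4/t$ of optimal for $\lambda$. No earlier free arc enters $S$, so $S\cap M$ is a union of groups and (3) applies. If $\lambda\ge\theta$, then (3) and the firmness of $L$ give $b_\lambda(S\setminus R)<-N^4/t$, so $S\cap R$ is better than $S$ by more than $N^4/t$. If $\lambda\le\theta$, the same holds for $S\cup M\cup R$. Both are contradictions, so $e$ is rigid.

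By firmness, some upper set maximizing $b_\theta$ has the form $R\cup S$ with $S\subseteq M$. By rigidity $S$ is a union of groups, so $tb_\theta(S)\le2N^2$. Also $|\mu|\le2N^2$. Rigidity now gives the following principle.

(∗) *An upper part of $M$ with $tb_\theta\ge-N$, or a lower part with $tb_\theta\le N$, is a union of groups.*

Apply (∗) to a maximizer of $tb_\theta(S)-C|S|$. It shows that a certificate from Trim up implies the first half of (6). It also shows that raising $t$ in part 1 of Double keeps the state settled, since then every group has $|tb_\theta(Z)|\le\frac12$. If Double stops, $b_\theta$ vanishes on all groups, and (∗) shows that we have a split.

Suppose a removed set $R'$ had a lower part $Q$ with $tb_\theta(Q)<|Q|$. By (∗), $R'\setminus Q$ and hence $Q$ would be unions of groups, and $Y(Q)\ge2|Q|$ gives a contradiction. So $R$ stays firm.

In a step of Shift, the removed set $L'$ has $|L'|\le-tb_\theta(L')\le(C+1)|L'|$. So trimming does not lower $r-l$, and raises it by at most $C|L'|$. Therefore Shift ends balanced, after $O(l+r+1+C\chi)$ steps, where $\chi$ counts the nodes it removes.

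After part 1 of Shift, the set $U=R(t/2C,\beta_0)\setminus R_0$ is an upper part of $R\setminus R_0$ by (7), and $tb_{\beta_0}(U)\ge2C|U|$. The labels give $tb_{\beta_0}(U)\le|U|$. So $U$ is empty.

It remains to prove (8). A Shift to the right ends with $r\le\sigma+(C+1)l$ and, being balanced, with $l\le\sigma+r$. In Double, part 1 adds at most $\frac12$ to $l+r$. If part 2 removes $R'$ and $L'$, and $t$ denotes the doubled value, then

$$2\mu_{\rm old}=tb_\theta(R')+\mu_{\rm new}+tb_\theta(L'),\qquad|R'|\le tb_\theta(R')\le2C|R'|, \tag{9}$$

and similarly for $L'$. This gives (8). ∎

**PROPOSITION 4.** *Consider a sequence of Doubles and Shifts from an initial state. Let $\Sigma$ be the sum of $1+l+r$ over the starts of the Shifts, plus the sum of $|\mu|$, taken after part 1, over the last Double of each maximal run of Doubles. Apart from the problems* (Q) *and* (F) *solved within Shifts, the sequence costs $N+\Sigma$.*

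*Proof.* At most $\Sigma$ nodes return to $M$. So there are $O(N+\Sigma)$ merges and removed nodes, and $O(C(N+\Sigma))$ steps of Shift.

For a Double, consider the state after part 1, and put $\nu=\sum_Z\min(1,|tb_\theta(Z)|)$. After the reset, the number of nonzero supplies plus the total error is $O(\nu)$. Until the next Double, this quantity grows only by $O(1)$ for each step of Shift, returned node or reset group. Each group reset lowers the total error by its own error, which is at least $c_p$. These observations pay for the Changes, and for the old supplies and errors in the next Add. It remains to bound the number of Doubles and the sum of $\nu+E(tb_\theta)$ over them.

The last $O(\log N)$ Doubles contribute $O(CN)$ each. For any other Double, compare its state with the settled state $(t',\theta',L',M',R')$ reached $O(\log N)$ Doubles later, where $t'\ge N^9t$. Say $\theta'\ge\theta$. Let $\chi$ count the merges and removed nodes in between. Call a group *untouched* if it was neither merged nor removed. By Proposition 2, the untouched groups have $\sum|tb_{\theta'}(Z)|\le2/N^2$. Part 1 ensures that some group has $|tb_\theta(Z)|\ge c_p/2N$. So either $\chi\ge1$ or a Shift intervened. Hence there are $O((N+\Sigma)\log N)$ Doubles.

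Let $I=M\cap M'$. We have three estimates.

- $M\cap R'=R'\setminus R$ is a lower part of $R'$, so $b_\theta\ge0$ on its lower parts.
- $M\cap L'$ is a lower part of $M$, so $tb_\theta\ge-C\chi$ on its lower parts.
- By (7), $L\subseteq L'$. So $I=M'\setminus R$ is a lower part of $M'$, and $tb_\theta\ge tb_{\theta'}\ge-1$ on its lower parts.

Thus every lower part of $M$ has $tb_\theta\ge-C\chi-1$, which gives $E(tb_\theta)\le|\mu|+2C\chi+2$. The same estimates give

$$t(b_\theta-b_{\theta'})(I)\le|\mu|+C\chi+1 .$$

Every node contributes a nonnegative amount to the left side, and the untouched groups lie in $I$. Therefore $\nu=O(|\mu|+C\chi+1)$.

Each merge or removal is counted in $O(\log N)$ of the numbers $\chi$. Finally, by (9), the sum of $|\mu|$ over a run is at most twice its last term plus $2C$ times the number of nodes removed. ∎

**PROPOSITION 5.** *Let Search$(j,\mathcal F_0)$ start in a settled balanced state, with $\alpha_0<\beta_0$. It makes $O(KC^2\log N)$ rounds, and each of its own Doubles and Shifts starts with $l+r=O(CK^j)$. If it returns, it provides a point $\theta^*\in\{\alpha_1,\beta_1\}$ with both of the following properties:*

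$$\theta^*=\alpha_0\ \text{ or }\ |R(2Nt,\theta^*)\setminus R_0|\ge K^j/2C;\qquad\theta^*=\beta_0\ \text{ or }\ |L(2Nt,\theta^*)\setminus L_0|\ge K^j/2C .$$

*Proof.* Every run of Doubles is finite by Proposition 4. Take $\theta^*=\alpha_1$ if $\alpha_1=\beta_1$ or $|L_1\setminus L_0|\ge K^j$, and $\theta^*=\beta_1$ otherwise. The two properties follow from (7) and the way Test moves the window. By monotonicity and $\alpha_0<\beta_0$, they imply

$$|L(2Nt,\lambda)\setminus L_0|+|R(2Nt,\lambda)\setminus R_0|\ge K^j/2C\quad\text{for all }\lambda\in[\alpha_0,\beta_0]. \tag{10}$$

*The case $j=0$.* We show that the search ends within part 1 of its first round. If $l=r\ge1$, the first Test returns. If $l=r=0$, then $\mu=0$ until the first removal, and then $l,r\ge1$ by (9). If $\theta=\beta_0$ and $r>l$, either $r\ge1$ already, or $l=0<\mu<1$. In the latter case the run ends with $r\ge1$, again by (9). In every case a Test makes $\alpha_1=\beta_1$.

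*Sizes.* Let $l_1,r_1$ refer to $\mathcal F_1$. If a Test does not return, then $\min(l,r)<K^j$, $l_1\le l<l_1+K^j$ and $r_1\le r<r_1+K^j$. If the state is also balanced for $\mathcal F_1$, this gives $l+r<4K^j$; in the case $\theta=\beta_1$, note that $r<K^j$. So every Double starts with $l+r<4K^j$. By (8), the first Shift of a round starts with $l+r=O(CK^j)$.

Now consider the last Double or Shift, if any, performed within the recursive call, say by a search of level $i<j$. By induction it started with size $O(CK^i)$ in the frame of that search. The frozen sets of that frame exceed $L_0$ and $R_0$ by at most $2K^j$ nodes each. So (8) gives $\max(l,r)\le3K^j+2C\min(l,r)$. If the following Test does not return, the second Shift also starts with $l+r=O(CK^j)$.

*Rounds.* Put $\sigma=K^{j-1}/2C$, and consider any recursive call. It returns with (10) for the level $j-1$ and the current frame $\mathcal F_1$. After $O(\log N)$ further rounds, $t$ has grown by a factor $4CN$. By (7), at the start of such a round $L\cup R$ contains at least $\sigma$ nodes that were not frozen at the time of the call.

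Either half of these nodes are frozen by now, or $l_1+r_1\ge\max(1,\sigma/2)$. Consider the second case. If $l_1=r_1$, the coming run makes $\theta$ an end of the window. If $l_1\ne r_1$, balance means that $\theta$ is already the end on the larger side. In both situations we may suppose that $\theta$ is, or becomes, $\beta_1$, and that $r_1\ge\max(1,\sigma/4)$. By (7), $R(2Nt,\theta)$ has at least $\sigma/8C$ unfrozen nodes. After $O(\log N)$ more rounds a Shift freezes them, by Proposition 3.

So every $O(\log N)$ rounds freeze $\Omega(K^{j-1}/C^2)$ nodes. The search returns once $2K^j$ nodes have been added to the frozen sets. ∎

**PROPOSITION 6.** *A split at a given point, and a solution of* (F)*, can each be found at cost $N$.*

*Proof.* For a split, Double from the initial state until it stops. Since $|\mu|\le CN$, Proposition 4 gives the cost.

For (F), do the same with the constant forces $b$. No nonempty set is firm, so $M=V$ throughout. Let $t_e$ be the value of $t$ at the end of the Double that frees $e$, and let $t_e=\infty$ if $e$ is never freed. Put $\ell_e=1/t_e$.

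By rigidity, every upper set entered by $e$ has $b\le-N^4\ell_e$. Hence (F) is solvable for $b-\operatorname{div}\ell$. That is, the given problem has a solution $F^*\ge\ell$. Before $e$ is freed, the network of groups is acyclic, so the flow $F^*_e$ is at most $\sum_Z|b(Z)|$. By Proposition 2, this gives $F_e^*\le N^8\ell_e$.

Let $\Theta=N^{12}$. At scale $T$, call an arc *old* if $t_e<T/\Theta$, *future* if $t_e>T\Theta$, and *current* otherwise. We keep $F\ge\ell$, with equality on future arcs. We also keep the sums of $b-\operatorname{div}F$ over the components of the old arcs at most $1/T$ in $\ell_1$. Start with $F=\ell$.

If no arc is current, we jump to the scale at which the next one becomes current. The invariant holds there, because $F^*-F$ is at most $N^8/(T\Theta)$ on every arc that is not old.

Otherwise contract the old arcs, and decompose $F^*-F$ conformally into paths and cycles. The paths that use future arcs carry $O(N^9)/(T\Theta)$ in total. The other paths show that changing each current arc by at most $1/T$, while keeping $F\ge\ell$, can reduce the residual to $O(N^9)/(T\Theta)$. We find such a change by (T3) on the current arcs, rounding to multiples of $1/(T\Theta)$. Then we double $T$. Each arc is current $O(\log N)$ times, so the total cost is $N$.

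When all freed arcs are old, the residual sums to zero on each component. Route it on the spanning forest formed as the arcs became old. To see that $F$ stays nonnegative, imagine gathering the residual of each component at one node after every scale. At scale $T$ this moves $O(N/T)$ along forest arcs. An arc $e$ is affected only when $T>\Theta t_e$. Its total change is therefore $O(N)/(\Theta t_e)\le\ell_e$. ∎

**PROPOSITION 7.** *For sufficiently small $\delta$, Dual Algorithm solves* (Q) *in $O(N^{1+\varepsilon})$ operations.*

*Proof.* Correctness follows from Proposition 3 and the remark on splits in Section 2.

By Proposition 5, the searches of level $j$ perform $O(KC^2\log N)^{d-j+1}$ Shifts and runs, each of size $O(CK^j)$. Since $d\le1/\delta$, these sizes total at most $K^2s\le N$. By Propositions 4 and 6, everything except the recursive calls to (Q) costs $N$. The recursive calls within Shifts have at most $K^2s$ nodes in all.

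Each nontrivial call in Step 3 has at most $N-s/K$ nodes. If a Double stopped in Step 1, this holds because $|L|+|R|=O(Cs)$. Otherwise either $\theta^*=\alpha$, and the call on $L$ is trivial, or $L$ is disjoint from $R(2Nt,\theta^*)$, which has at least $s/2C$ nodes. The same holds for $R$.

Assume the bound $aN'^{1+\varepsilon}$ for all $N'<N$. Step 3 then takes at most

$$aN(N-s/K)^\varepsilon\le aN^{1+\varepsilon}-a\varepsilon N^\varepsilon s/K$$

operations. The calls within Shifts take at most $aK^4sN^{\varepsilon-\varepsilon^2/2}$, and the remaining work is $O(NK^{c_0})$. Choose $\delta\le\varepsilon^2/20$ with $(c_0+3)\delta\le\varepsilon/2$. Since $s\ge N^{1-\varepsilon/2}/K$, the last two amounts are $o(aN^\varepsilon s/K)$, and the induction closes. ∎

*Proof of the Theorem and of the necessity in the Duality Theorem.* After the reduction to degree three, $N=O(n+m)$. Choose an interval containing a minimizer of every loss. Clipping $g$ to this interval increases no loss, so we may restrict $g$ to it.

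If the interval has breakpoints of the losses in its interior, let $c$ be their median. Compute a split for the constant forces $b(v)=-\phi_v'(c+)$. Given an isotonic $g$, replace it by $\max(g,c)$ on $R$ and by $\min(g,c)$ elsewhere. The result is isotonic. By the subgradient inequality at $c$, the loss falls by at least

$$\int_{\lambda<c}b(R\cap\{g<\lambda\})\,d\lambda-\int_{\lambda>c}b(\{g>\lambda\}\setminus R)\,d\lambda\ \ge\ 0 .$$

So we may treat $R$ and its complement separately, on the two sides of $c$.

After $O(\log(q+2))$ rounds of disjoint subproblems, every loss is a polynomial on its interval. Solve (Q) there with $b_\lambda(v)=-\phi_v'(\lambda)$. The same integral estimate, applied on each level set, shows that the solution minimizes the loss. Thus we obtain an optimal $g$.

Put $h^-(v)=-\phi_v'(g(v)+)$ and $h^+(v)=-\phi'_v(g(v)-)$. An upper part of a level set of $g$ can be raised slightly, and a lower part can be lowered. So optimality gives $h^-\le0$ on upper parts and $h^+\ge0$ on lower parts.

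For each level set $B$, form an instance of (F) on the arcs inside $B$, as follows. Give each $v\in B$ the supply $h^-(v)$. For each $v$, add a node $v'$ with supply $h^+(v)-h^-(v)$ and with arcs to $v$ and to a new node $o$. Give $o$ the supply $-h^+(B)$. The two inequalities above say that every upper set has nonpositive supply.

Proposition 6, after another reduction to degree three, gives a flow. Let $F$ be its restriction to the arcs inside the level sets, and let $F=0$ elsewhere. Then $h=\operatorname{div}F$ satisfies $h^-\le h\le h^+$, so Conditions A and B hold. They continue to hold when the binary trees are collapsed, because the added nodes have $h=0$.

By the Lemma, $g$ and $(h,F)$ are optimal and their values agree. Hence every optimal pair gives equality in the Lemma, which proves the necessity. The number of operations follows from Propositions 6 and 7, applied with a smaller $\varepsilon$. Root extraction is needed only for the forces and their Taylor coefficients, and for $p\le2$ it reduces to division. ∎
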